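# The Degrees of Freedom of Estimated Clusters in the Multivariate Cluster Elastic Net

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the response clusters in a multivariate regression are fixed in advance, some positive amount of cluster fusion improves on least squares, whatever the true coefficients are. We ask whether this survives estimating the clusters. The answer is governed by the degrees of freedom of k-means, which are unbounded for a fixed number of responses. We show that, as the number of responses grows, the degrees of freedom per response obey a bound that does not involve the true coefficients. With $p$ covariates, $Q$ clusters and normal errors the bound is $\min(p,Q-1)$, and for $p\ge Q-1$ the worst case is $Q/2+O(Q^{2/3})$. For any other error distribution with finite variance, $\min(p,Q-1)$ is multiplied by an index between 1 and 2, which is sharp for $Q=2$ and for $Q\ge 2^p$. Thus, with many responses, fusing estimated clusters improves on least squares when $p\ge Q$ for normal errors and when $p\ge 2Q-1$ in general. For $Q\ge2^p$, fusion can be uniformly harmful if and only if the error distribution is not self-decomposable.

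## 1. Introduction

Suppose $r$ responses are observed on $n$ subjects, with design matrix $X=(x_1,\dots,x_n)^T\in\mathbb R^{n\times p}$, and that

$$y_{il}=x_i^T\beta_l^*+\zeta_i+e_{il}. \tag{1}$$

The error $\zeta_i$ is shared by all responses of subject $i$, while $e_{il}$ is specific to response $l$. Let $Y=(y_{il})$ and $B^*=(\beta_1^*,\dots,\beta_r^*)$, and let $\dot B$ be the ordinary least squares (OLS) estimator. We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix.

Price and Sherwood (2017) introduced the multivariate cluster elastic net (MCEN). It minimizes

$$\frac1{2n}\|Y-XB\|^2+\delta\|B\|_1+\frac{\gamma}{2n}\sum_{q=1}^Q\frac1{|D_q|}\sum_{l,m\in D_q}\|X(\beta_l-\beta_m)\|^2 \tag{2}$$

over the coefficients $B$ and the partitions $D=(D_1,\dots,D_Q)$ of the responses. Their Theorem 2 is an analogue of the ridge existence theorem of Hoerl and Kennard (1970). It says that if $\delta=0$, $n>p$ and $D$ is held fixed, then some $\gamma>0$ does at least as well as OLS. It needs only two moments of the errors and no assumption on $B^*$. We keep $\delta=0$ and $n>p$, and ask what happens when $D$ is chosen by (2).

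There is reason to expect trouble. If a response lies near the boundary between two clusters, a small error moves its shrinkage target by the whole distance between their centers, and this distance can be arbitrarily large. However, a boundary that carries too many responses is not optimal, because moving the centers would lower the objective. We use this fact to find how much the boundary responses can cost.

The cost is measured by the degrees of freedom of Efron (1986). Tibshirani (2015) and Mikkelsen and Hansen (2018) described the contribution that discontinuities make to this quantity. Janson, Fithian and Hastie (2015) showed that it is unbounded for projection onto any closed nonconvex set. The work closest to ours is Hofmeyr (2020), who derived an expression for the degrees of freedom of k-means under normal errors and approximated it for model selection. Tibshirani and Rosset (2019) and Cauchois, Ali and Duchi (2021) bounded the cost of choosing among finitely many projections. Applied to k-means, the latter bound is of order $\log Q+\sqrt{v\log Q}$ per response, where $v$ is the within-cluster sum of squares per response of the true means. This is smaller than our bound when $v$ is small and $Q$ is large, but it diverges with $v$ and assumes normality. We know of no earlier bound that is free of the true means.

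Shrinkage toward data-dependent targets has also been studied directly. George (1986) averaged James–Stein estimators over several targets. Srinath and Venkataramanan (2018) shrank scalar means toward two estimated clusters, found that their estimator does not dominate maximum likelihood, and combined it with Lindley's estimator. Our interest is in the minimizer of (2) itself.

Several of our tools are borrowed. The second variation of the k-means objective is due to Pollard (1982a), and its Wasserstein continuity to Pollard (1982b). Levrard (2018) used optimality to limit the mass near cluster boundaries. Comparing two noise levels by adding independent noise is classical for location experiments (Stone, 1961; Lehmann, 1988).

Section 2 reduces the question to degrees of freedom and treats normal errors. Section 3 treats general errors and gives the comparisons with OLS. Section 4 lists limitations, and the appendix contains all proofs.

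## 2. Least Squares Model

### 2.1 Method

We use three assumptions.

* **A1.** The design $X$ has rank $p$ and centered columns.
* **A2.** The $e_{il}$ are i.i.d. from a distribution $F$ with mean zero and variance one. The $\zeta_i$ have mean zero and finite variance, and are independent of the $e_{il}$.
* **A3.** In asymptotic statements $X$, $F$ and $Q\ge2$ are fixed, $r\to\infty$, and $\sup_l\|\beta_l^*\|<\infty$.

Assumption A2 gives, up to scale, the equicorrelated covariance in Theorem 2 of Price and Sherwood (2017). The bound in A3 is arbitrary. The true coefficients need not form clusters, and no separation is assumed.

Define

$$z_l=(X^TX)^{1/2}\dot\beta_l,\qquad \theta_l=(X^TX)^{1/2}\beta_l^*,\qquad \epsilon_l=(X^TX)^{-1/2}X^T(e_{1l},\dots,e_{nl})^T,$$

and collect these columns in $Z$, $\Theta$ and $\mathcal E$. The $\epsilon_l$ are independent copies of a vector $\epsilon$ with mean zero and covariance $I_p$. Let $P_D$ be the $r\times r$ projection that averages within the clusters of $D$. The k-means cost of $Z$ is

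$$W(Z)=\min_D\|Z(I-P_D)\|^2 .$$

Let $\hat D$ be the first minimizer in a fixed ordering of the partitions, and let $m_l$ be the $l$th column of $ZP_{\hat D}$. The degrees of freedom of k-means and the prediction risk of an estimator $B$ are

$$\mathrm{df}=\sum_{l=1}^rE\langle\epsilon_l,m_l\rangle,\qquad R(B)=E\|X(B-B^*)\|^2 .$$

**Theorem 1.** *Assume A1 and A2, let $\delta=0$ and $\gamma>0$, and put $a=2\gamma/(1+2\gamma)$. The optimal partitions in (2) are the k-means partitions of $Z$. The estimator $\hat B$ that corresponds to $\hat D$ satisfies $(X^TX)^{1/2}\hat\beta_l=z_l-a(z_l-m_l)$, and*

$$R(\hat B)-R(\dot B)=-2a(pr-\mathrm{df})+a^2EW(Z). \tag{3}$$

Thus some $\gamma>0$ strictly improves on OLS exactly when $\mathrm{df}<pr$. A fixed partition has $pQ$ degrees of freedom. For the estimated partition with normal errors and $2\le Q<r$, the result of Janson, Fithian and Hastie (2015) shows that $\mathrm{df}$ is unbounded as a function of $B^*$. So the existence theorem fails for every fixed $r>Q$, and we turn to many responses. Define the worst-case cost per response

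$$\kappa=\kappa(X,F,Q)=\sup\ \limsup_{r\to\infty}\frac{\mathrm{df}}r,$$

where the supremum is over all bounded sequences $\beta_1^*,\beta_2^*,\dots$. From here on $k=\min(p,Q-1)$.

### 2.2 Theoretical Results

**Theorem 2.** *Assume A1–A3 and that $F$ is normal. Then*

$$\kappa\le k\qquad\text{and}\qquad\kappa\le\frac{Q-1}2\left\{1+\frac5{2(Q-1)^{1/3}}\right\}^2 .$$

*If $p\ge Q-1$, then*

$$\kappa\ge\frac{Q-1}2\left(1+\frac1{1+\sqrt Q}\right)^2 .$$

*For every $X$ and $Q$, no error distribution has a smaller $\kappa$ than the normal.*

In particular $\kappa=1$ for two clusters, and $\kappa=Q/2+O(Q^{2/3})$ uniformly in $p\ge Q-1$. A cluster label carries at most $\log_2Q$ bits, yet estimating it can cost about $Q/2$ degrees of freedom. The lower bound comes from widely separated clusters at the vertices of a regular simplex, with a small fraction of the responses on the boundaries.

The bound $\kappa\le k$ has a finite-sample version, which allows $p$, $Q$ and the coefficients to grow with $r$.

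**Theorem 3.** *Assume A1 and A2, that $F$ is normal, and that $2\le Q\le r$. Let $\omega=W(\Theta)+pr$. There is an absolute constant $K$ such that, for every $\lambda\in(0,1]$,*

$$\mathrm{df}\le\Big(1+\frac\lambda2\Big)kr+K\sqrt{\frac{pQ\,\omega\log(\omega/\lambda)}\lambda}.$$

For example, let $p\ge2(Q-1)$ and take $\lambda=1$. Then some $\gamma>0$ improves on OLS once $r>16K^2Q\{1+W(\Theta)/(pr)\}\log\omega$.

## 3. General Error Model

### 3.1 Method

Write $U\le_{cx}U'$ if $Ef(U)\le Ef(U')$ for every convex Lipschitz function $f$. For a real random variable $e$ with mean zero and finite variance, and for $t>1$, define

$$\Lambda_t(e)=\inf\{E\xi^2:\ \xi\text{ independent of }e,\ te\le_{cx}e+\xi\}.$$

This is the least variance that must be added independently to spread $e$ at least as much as multiplication by $t$ does. For $e\sim F$ define the index

$$\chi(F)=\sup_{t>1}\frac{\Lambda_t(e)}{t^2-1}.$$

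The distribution $F$ is *self-decomposable* if, for every $t>1$, $te$ has the law of $e+\xi$ for some independent $\xi$. The normal, Laplace, logistic, Student $t$ and centered gamma distributions are examples. A self-decomposable distribution is infinitely divisible, so no nondegenerate distribution with bounded support is one (Steutel and van Harn, 2004).

### 3.2 Theoretical Results

**Theorem 4.** *Assume A1–A3.*

*(a) For every design, $\kappa\le\chi(F)\,k$.*

*(b) If $Q=2$ or $Q\ge2^p$, the supremum of $\kappa$ over all $n$ and all designs with $p$ columns equals $\chi(F)\,k$.*

*(c) The index satisfies $1\le\chi(F)\le2$. It equals 1 if and only if $F$ is self-decomposable, and it equals 2 if $F$ is uniform on $\{-1,1\}$.*

Two moments therefore suffice for the bound $\kappa\le2(Q-1)$. This gives an existence theorem for estimated clusters. It also gives a tuning rule in the style of James and Stein (1961) that does not require knowing $B^*$.

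**Corollary 5.** *Assume A1–A3 and $\Delta=p-\chi(F)(Q-1)>0$. Let $\bar V=\limsup EW(Z)/r$.*

*(a) For all sufficiently small $\gamma>0$, $\limsup\{R(\hat B)-R(\dot B)\}/r<0$. If $F$ is normal, the same holds with $R(B)$ replaced by $E\|B-B^*\|^2$.*

*(b) The data-driven choice $a=\min\{1,\Delta r/W(Z)\}$, with $a=1$ read as $\gamma=\infty$, gives*

$$\limsup_{r\to\infty}\frac{R(\hat B)-R(\dot B)}r\le-\Delta\min(1,\Delta/\bar V).$$

The condition $\Delta>0$ holds for $p\ge Q$ when $F$ is self-decomposable, and for $p\ge2Q-1$ always. The gain can be large. Suppose the $\beta_l^*$ take at most $Q$ values and $\zeta_i=0$. Then $\bar V\le p$, and part (b) lowers the limiting risk per response from $p$ to at most $2\chi(F)(Q-1)$, however much the clusters overlap.

Say that fusion is *uniformly harmful* along a bounded coefficient sequence if there is a $c>0$ such that, for all large $r$, we have $R(\hat B)-R(\dot B)\ge c\,a\,r$ for every $\gamma>0$.

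**Corollary 6.** *Assume A1–A3. If $F$ is self-decomposable, fusion is never uniformly harmful, for any $X$ and $Q$. If $F$ is not self-decomposable, then for every $p$ and every $Q\ge2^p$ it is uniformly harmful for some design with $p$ columns and some coefficient sequence. If $F$ has bounded support and $Q\ge2^p$, such a sequence exists for every design.*

With fixed clusters the comparison with OLS depends only on the covariance of the errors. With estimated clusters it separates Laplace errors from uniform errors.

## 4. Discussion

Our results concern the global minimizer of (2) with $\delta=0$. The two-step algorithm of Price and Sherwood (2017) need not find this minimizer. The lasso penalty removes the translation invariance used in Lemma 8, so the case $\delta>0$ needs a different argument. The constants are worst-case values, and particular coefficient sequences can cost much less.

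For normal errors, Lemmas 10 and 11 identify $\kappa$ exactly as the value of a finite-dimensional geometric problem. For $p\ge Q-1$ we have solved that problem when $Q=2$, and to first order as $Q\to\infty$. We do not know whether the regular simplex is optimal for each $Q\ge3$.

## Appendix

### A.1. Proof of Theorem 1

Put $U=(X^TX)^{1/2}B$. Up to an additive constant, $2n$ times (2) equals $\|Z-U\|^2+2\gamma\|U(I-P_D)\|^2$. For fixed $D$ the minimizer is $U=Z-aZ(I-P_D)$ and the minimum is $a\|Z(I-P_D)\|^2$. This proves the first two claims.

The shared errors add the same vector to every $z_l$. This changes neither $\hat D$ nor the residuals $z_l-m_l$, and the residuals sum to zero. Hence, for a positive definite $\Omega$, the loss $\sum_l(u_l-\theta_l)^T\Omega(u_l-\theta_l)$ of MCEN minus that of OLS is

$$-2a\sum_l\langle\Omega\epsilon_l,z_l-m_l\rangle+a^2\sum_l\langle\Omega(z_l-m_l),z_l-m_l\rangle. \tag{4}$$

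Taking $\Omega=I$ and expectations gives (3). ∎

Neither (4) nor $\mathrm{df}$ depends on the shared errors, so below we take $Z=\Theta+\mathcal E$.

### A.2. Theorem 2

We first express $\kappa$ through a population k-means cost. We then relate that cost to a geometric problem, and finally bound the geometric problem. Normality is used only in Lemma 11 and in the concluding proof.

A *codebook* is a nonempty set of at most $Q$ points in $\mathbb R^p$. For a square-integrable random vector $z$, let $V(z)=\min_CE\,\mathrm{dist}^2(z,C)$, where $C$ ranges over codebooks. The minimum is attained. If $z$ has a density, an optimal codebook has $Q$ points, and each is the mean of a Voronoi cell of positive probability (Graf and Luschgy, 2000, Section 4).

Throughout, $G$ is a compactly supported distribution and $\theta\sim G$ is independent of $\epsilon$. For a $p\times p$ matrix $M$ define

$$\Psi_G(M)=\tfrac12\{\|M\|^2-V(\theta+M\epsilon)\},$$

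and write $\Psi_G(t)$ for $\Psi_G(tI)$.

**Lemma 7.** *The function $\Psi_G$ is convex. If the empirical distribution of $\theta_1,\dots,\theta_r$ converges to $G$ along a subsequence, then along it $W(Z)/r\to V(\theta+\epsilon)$ in $L^1$ and*

$$\limsup\frac1r\sum_lE\langle(M-I)\epsilon_l,m_l\rangle\le\Psi_G(M)-\Psi_G(I). \tag{5}$$

*In particular $\mathrm{df}/r\to\Psi_G'(1)$ if this derivative exists. Moreover,*

$$\kappa=\sup_{G,\,t>1}\frac{2\{\Psi_G(t)-\Psi_G(1)\}}{t^2-1}=\sup\{\Psi_G'(1):\Psi_G'(1)\text{ exists}\}. \tag{6}$$

**Proof.** Define

$$\Psi_r(M)=\tfrac12\{\|M\|^2-r^{-1}EW(\Theta+M\mathcal E)\}=\frac1{2r}\Big\{E\max_D\|(\Theta+M\mathcal E)P_D\|^2-\|\Theta\|^2\Big\}.$$

This is convex. Using $\hat D$ in the maximum and expanding the square gives

$$\Psi_r(M)-\Psi_r(I)\ge\frac1r\sum_lE\langle(M-I)\epsilon_l,m_l\rangle. \tag{7}$$

By the weak law of large numbers, the empirical distribution of the $\theta_l+M\epsilon_l$ converges in probability to the law of $\theta+M\epsilon$, both weakly and in second moment. It therefore converges in quadratic Wasserstein distance, for which $\sqrt V$ is 1-Lipschitz. Also, $W(\Theta+M\mathcal E)/r\le\|\Theta+M\mathcal E\|^2/r$ is uniformly integrable. Thus $W(\Theta+M\mathcal E)/r\to V(\theta+M\epsilon)$ in $L^1$, and $\Psi_r\to\Psi_G$. This proves (5). It also proves convexity, since every $G$ is the limit for some bounded sequence. Taking $M=tI$ with $t\to1$ from each side gives the claim about $\Psi_G'(1)$.

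Call the two suprema in (6) $\kappa_1$ and $\kappa_2$. We have shown $\kappa_2\le\kappa$. Passing to convergent subsequences and letting $t\downarrow1$ in (5) gives $\kappa\le\kappa_1$.

Suppose a quotient in (6) exceeds $c$. A finite convex function is locally absolutely continuous, so $\Psi_G'(t_0)>ct_0$ at some point of differentiability $t_0\in(1,t)$. The law $G_0$ of $\theta/t_0$ satisfies $\Psi_{G_0}(s)=\Psi_G(t_0s)/t_0^2$, so $\Psi_{G_0}'(1)>c$. Hence $\kappa_1\le\kappa_2$. ∎

**Lemma 8.** *Let $\theta,\eta_0,\eta_1,\xi$ be independent and square integrable. Suppose the last three have mean zero and $\eta_1\le_{cx}\eta_0+\xi$. Let $C$ be a codebook and let $P$ project onto the span of the differences of its points, so that $\mathrm{rank}\,P\le k$. Then*

$$E\|\eta_1\|^2-E\,\mathrm{dist}^2(\theta+\eta_1,C)\le E\|\eta_0\|^2-V(\theta+\eta_0)+E\|P\xi\|^2 .$$

**Proof.** The function

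$$f(y)=\|y\|^2-E\,\mathrm{dist}^2(\theta+y,C)=E\max_{c\in C}\{2\langle y,c-\theta\rangle-\|c-\theta\|^2\}$$

is convex and Lipschitz. The difference $f(y)-f(Py)$ is linear, because $(I-P)c$ is the same for all $c\in C$. Therefore

$$Ef(\eta_1)=Ef(P\eta_1)\le Ef(P\eta_0+P\xi)=Ef(\eta_0+P\xi).$$

The last term equals $E\|\eta_0\|^2+E\|P\xi\|^2-E\,\mathrm{dist}^2(\theta+\eta_0,C-P\xi)$. Given $\xi$, the set $C-P\xi$ is a codebook, so its cost is at least $V(\theta+\eta_0)$. ∎

Let $\mathcal F$ be the cone of convex piecewise linear functions on $\mathbb R$ with finitely many pieces. These functions determine the order $\le_{cx}$ on the line.

**Lemma 9.** *The infimum defining $\Lambda_t(e)$ is attained, and*

$$\Lambda_t(e)=2\sup_{f\in\mathcal F}\Big[Ef(te)-\sup_{s\in\mathbb R}\{Ef(e+s)-s^2/2\}\Big]. \tag{8}$$

*Also, $\Lambda_t(e)\ge(t^2-1)Ee^2$, with equality if and only if $te$ has the law of $e+\xi$ for some independent $\xi$.*

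**Proof.** By Jensen's inequality an independent copy of $te$ is a feasible $\xi$, so $\Lambda_t(e)$ is finite.

We use the lopsided minimax theorem (Aubin and Ekeland, 1984, Theorem 6.2.7). Suppose $H(\nu,f)$ is defined on a product of convex sets, is convex and lower semicontinuous in $\nu$, and is concave in $f$. If $H(\cdot,f_0)$ has compact sublevel sets for some $f_0$, then $\min_\nu\sup_fH=\sup_f\inf_\nu H$.

Let $\nu$ range over laws with finite variance, with the 1-Wasserstein topology. For $f\in\mathcal F$ set

$$H(\nu,f)=2Ef(te)+\int\{s^2-2Ef(e+s)\}\,\nu(ds).$$

The hypotheses hold with $f_0=0$. The supremum over $f$ is $\int s^2d\nu$ if $\nu$ is feasible, and is infinite otherwise. This gives attainment and (8).

A feasible $\xi$ has mean zero, and

$$E\xi^2-(t^2-1)Ee^2=\int\big(E|e+\xi-s|-E|te-s|\big)\,ds .$$

The integrand is continuous and nonnegative. It vanishes identically exactly when the two laws agree. ∎

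A *configuration* consists of distinct centers $c_1,\dots,c_Q\in\mathbb R^p$, probabilities $\pi_q>0$, and a set of unordered pairs $\{q,j\}$. Each pair has a weight $w_{qj}>0$ and a point $b_{qj}$ whose nearest centers are exactly $c_q$ and $c_j$. Put $d_{qj}=c_j-c_q$ and $\ell_{qj}=\|b_{qj}-c_q\|=\|b_{qj}-c_j\|$. For $v=(v_1,\dots,v_Q)\in(\mathbb R^p)^Q$ put

$$T_{qj}(v)=\langle b_{qj}-c_q,v_q\rangle-\langle b_{qj}-c_j,v_j\rangle .$$

Sums over $q<j$ run over the pairs of the configuration. The configuration is *stable* if

$$\sum_{q<j}w_{qj}T_{qj}(v)^2\le\sum_q\pi_q\|v_q\|^2\quad\text{for all }v. \tag{9}$$

Its *total* is $J=\sum_{q<j}w_{qj}\|d_{qj}\|^2$.

**Lemma 10.** *For every $F$, every stable configuration and every $t>1$,*

$$\kappa\ge\frac1{t^2-1}\sum_{q<j}w_{qj}\Lambda_t(\langle d_{qj},\epsilon\rangle)\ge J .$$

**Proof.** For each pair choose $f_{qj}\in\mathcal F$. Write it as an affine function plus $\sum_i\alpha_{qji}|u-s_{qji}|$, with $\alpha_{qji}>0$. For large $L$ define a finite measure $\tilde G_L$ with two kinds of atoms:

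* a heavy atom of mass $\pi_q$ at $Lc_q+\mu_q$, where the vectors $\mu_q$ are chosen below;
* a light atom of mass $2w_{qj}\alpha_{qji}/L$ at $Lb_{qj}-s_{qji}d_{qj}/\|d_{qj}\|^2$.

For $h\in\{1,t\}$, the cost of a codebook $C$ is $\int E\,\mathrm{dist}^2(\theta+h\epsilon,C)\,\tilde G_L(d\theta)$.

Consider the codebooks $C_v=\{Lc_q+v_q:q\le Q\}$. Fix $y$ and let $L\to\infty$. Uniformly over bounded $v$, we have $\mathrm{dist}^2(Lc_q+y,C_v)\to\|y-v_q\|^2$ and

$$\begin{aligned}\frac{\mathrm{dist}^2(Lb_{qj}+y,C_v)-L^2\ell_{qj}^2}L&\to2\min_{i\in\{q,j\}}\langle b_{qj}-c_i,y-v_i\rangle\\&=\sum_{i\in\{q,j\}}\langle b_{qj}-c_i,y-v_i\rangle-|\langle d_{qj},y\rangle-T_{qj}(v)|.\end{aligned}$$

Both sequences are bounded by a constant times $1+\|y\|^2$, because distance is 1-Lipschitz. By dominated convergence, uniformly over bounded $v$, the cost of $C_v$ is

$$K_L+ph^2+\sum_q\pi_q\|v_q\|^2-2\sum_{q<j}w_{qj}Ef_{qj}\{h\langle d_{qj},\epsilon\rangle-T_{qj}(v)\}+A(v)-2\sum_q\pi_q\langle\mu_q,v_q\rangle+o(1).$$

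Here $K_L=O(L)$ does not depend on $h$ or $v$, and $A$ is a linear function that does not depend on $h$, $L$ or the $\mu_q$. Choose the $\mu_q$ so that the two linear terms cancel.

Next we show that optimal codebooks have the form $C_v$ with $v$ bounded. The cost of $C_0$ is $K_L+O(1)$, so an optimal codebook has a point within $O(\sqrt L)$ of each $Lc_q$. These are $Q$ distinct points. Thus the codebook is $C_v$ with $\bar v=\max_q\|v_q\|=O(\sqrt L)$, and $\mathrm{dist}(Lc_q,C_v)=\|v_q\|$ for large $L$. By the triangle inequality in $L^2$, the heavy atoms cost at least $\min_q\pi_q\,\{\bar v-O(1)\}_+^2$. The light atoms cost at least $K_L-O(1+\bar v)$, because

$$\mathrm{dist}^2(Lb_{qj}+y,C_v)\ge L^2\ell_{qj}^2-2L\ell_{qj}(\|y\|+\bar v).$$

Comparison with $C_0$ gives $\bar v=O(1)$.

The mass of $\tilde G_L$ tends to one. Its normalization $G_L$ therefore satisfies $\Psi_{G_L}(t)-\Psi_{G_L}(1)\to\psi(t)-\psi(1)$, where

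$$\psi(h)=\sup_v\Big[\sum_{q<j}w_{qj}Ef_{qj}\{h\langle d_{qj},\epsilon\rangle-T_{qj}(v)\}-\frac12\sum_q\pi_q\|v_q\|^2\Big].$$

Take $v=0$ in $\psi(t)$ and use (9) in $\psi(1)$. This gives

$$\psi(t)-\psi(1)\ge\sum_{q<j}w_{qj}\Big[Ef_{qj}(t\langle d_{qj},\epsilon\rangle)-\sup_s\{Ef_{qj}(\langle d_{qj},\epsilon\rangle+s)-s^2/2\}\Big].$$

Now apply (6), optimize each $f_{qj}$, and use Lemma 9. ∎

**Lemma 11.** *If $F$ is normal and $\Psi_G'(1)$ exists, then $\Psi_G'(1)$ is the total of a stable configuration.*

**Proof.** The vector $z=\theta+\epsilon$ has a smooth positive density $g$ with Gaussian tails. Let $c_1,\dots,c_Q$ be an optimal codebook, with cell probabilities $\pi_q$ and nearest-center map $m$. Let $S_{qj}$ be the set of points whose nearest centers are exactly $c_q$ and $c_j$. It is convex and relatively open in their bisecting hyperplane. For each nonempty $S_{qj}$, put $w_{qj}=\|d_{qj}\|^{-1}\int_{S_{qj}}g$ and let $b_{qj}\in S_{qj}$ be the barycenter of $g$ on $S_{qj}$. These integrals use surface measure, which is counting measure when $p=1$.

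The affine function $t\mapsto\frac12\{pt^2-E\|\theta+t\epsilon-m(z)\|^2\}$ lies below $\Psi_G$ and touches it at $t=1$. Normality and the divergence theorem on each cell give

$$\Psi_G'(1)=E\langle\epsilon,m(z)\rangle=-\int\langle\nabla g,m\rangle=\sum_{q<j}\|d_{qj}\|\int_{S_{qj}}g=J.$$

To prove stability, move each $c_q$ to $c_q+hv_q$ for small $h>0$. With the old assignments the cost rises by exactly $h^2\sum_q\pi_q\|v_q\|^2$, since the centers are cell means.

Fix compact sets $S'_{qj}\subset S_{qj}$. For $b\in S'_{qj}$, let $T^b_{qj}$ denote $T_{qj}(v)$ with $b$ in place of $b_{qj}$. At $z=b+hy\,d_{qj}/\|d_{qj}\|^2$, uniformly for bounded $y$,

$$\|z-c_q-hv_q\|^2-\|z-c_j-hv_j\|^2=2h(y-T^b_{qj})+O(h^2).$$

For small $h$, such a point was assigned to $q$ if $y<0$ and to $j$ if $y>0$. Switch the assignment whenever $y$ lies between $0$ and $T^b_{qj}$. The switched regions are disjoint for small $h$, and the cost falls by

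$$h^2\sum_{q<j}\|d_{qj}\|^{-1}\int_{S'_{qj}}(T^b_{qj})^2g(b)\,db+o(h^2).$$

By optimality the fall cannot exceed the rise. Divide by $h^2$, let $h\to0$, and let $S'_{qj}$ increase to $S_{qj}$. Since $T^b_{qj}$ is affine in $b$, Jensen's inequality gives (9). ∎

**Lemma 12.** *For every stable configuration and every $\alpha\in(0,1]$,*

$$\sqrt J\le\sqrt{(Q-1+1/\alpha)/2}+\sqrt{2\alpha(Q-1)}.$$

**Proof.** In (9), take $v_q=(b_{qj}-c_q)/\pi_q$, $v_j=-(b_{qj}-c_j)/\pi_j$ and all other $v_i=0$. Keeping one term on the left gives

$$w_{qj}\ell_{qj}^2\le\frac{\pi_q\pi_j}{\pi_q+\pi_j}\le\frac12\sqrt{\pi_q\pi_j}. \tag{10}$$

Next let only $v_q$ be nonzero, and sum (9) over an orthonormal basis of the range of a projection $P$. This gives

$$\sum_jw_{qj}\|P(b_{qj}-c_q)\|^2\le\pi_q\,\mathrm{rank}\,P. \tag{11}$$

For $S\subset\{1,\dots,Q\}$, let $\Pi_S$ project onto the span of $\{c_i-c_{i'}:i,i'\in S\}$. For $j\in S$, the vector $(I-\Pi_{S\setminus j})(c_j-c_q)$ is the same for all $q\in S\setminus j$. Write it as $H_jN_j$, where $H_j$ is its length and $N_j$ is a unit vector, with $N_j=0$ if $H_j=0$. For a pair $\{q,j\}\subset S$,

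$$\tfrac12\|d_{qj}\|^2=\langle b_{qj}-c_q,d_{qj}\rangle\le\ell_{qj}H_j+\|d_{qj}\|\,\|\Pi_{S\setminus j}(b_{qj}-c_q)\| .$$

Add the same inequality with $q$ and $j$ exchanged, and use $H_j+H_q=\langle N_j-N_q,d_{qj}\rangle$. The result is

$$\|d_{qj}\|\le\ell_{qj}\|N_j-N_q\|+\big\{\|\Pi_{S\setminus j}(b_{qj}-c_q)\|+\|\Pi_{S\setminus q}(b_{qj}-c_j)\|\big\}. \tag{12}$$

Now let $S$ contain each index independently with probability $\alpha$. We apply Minkowski's inequality to (12), in the seminorm whose square is $\alpha^{-2}E\sum_{q<j,\ q,j\in S}w_{qj}(\cdot)^2$. The left side has squared seminorm $J$.

For nonnegative $a_q$ and $\|N_q\|\le1$,

$$\sum_{q<j}a_qa_j\|N_j-N_q\|^2\le\Big(\sum_qa_q\Big)\sum_qa_q\|N_q\|^2-\Big\|\sum_qa_qN_q\Big\|^2\le\Big(\sum_qa_q\Big)^2 .$$

With (10), this bounds the squared seminorm of the first term on the right of (12) by

$$\frac1{2\alpha^2}E\Big(\sum_{q\in S}\sqrt{\pi_q}\Big)^2=\frac12\Big\{\Big(\sum_q\sqrt{\pi_q}\Big)^2-1+\frac1\alpha\Big\}\le\frac{Q-1+1/\alpha}2 .$$

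Conditionally on $q,j\in S$, the set $S\setminus j$ has the unconditional law of $(S\cup q)\setminus j$, which is contained in $S\cup q$. By (11), the term in braces in (12) therefore has squared seminorm at most

$$2\sum_qE\sum_jw_{qj}\|\Pi_{S\cup q}(b_{qj}-c_q)\|^2\le2\sum_q\pi_qE|S\setminus q|=2\alpha(Q-1).\qquad∎$$

**Proof of Theorem 2.** For normal errors $t\epsilon$ has the law of $\epsilon+\xi$, with $\xi\sim N(0,(t^2-1)I)$ independent of $\epsilon$. Lemma 8 gives $\Psi_G(t)-\Psi_G(1)\le k(t^2-1)/2$, so $\kappa\le k$ by (6).

By (6) and Lemmas 10 and 11, the normal value of $\kappa$ is the supremum of $J$ over stable configurations. Lemma 10 then gives the last claim of the theorem. Lemma 12 with $\alpha=(Q-1)^{-2/3}$, together with $\sqrt{1+u}\le1+u/2$, gives the second upper bound.

For the lower bound, use $p\ge Q-1$ to choose centers with $\langle c_q,c_j\rangle=1\{q=j\}-1/Q$. Use all pairs, and put

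$$\tau=\frac{\sqrt Q+1}{\sqrt Q+2},\qquad b_{qj}=\tau(c_q+c_j),\qquad\pi_q=\frac1Q,\qquad w_{qj}=\frac1{2\tau^2Q}.$$

The centers have equal norms and $\langle b_{qj},c_i\rangle=\tau(1\{i\in\{q,j\}\}-2/Q)$, so the nearest centers to $b_{qj}$ are exactly $c_q$ and $c_j$. For $i,j\ne q$,

$$\langle b_{qi}-c_q,b_{qj}-c_q\rangle=\tau^21\{i=j\}+(1-\tau)^2-\frac{(2\tau-1)^2}Q=\tau^21\{i=j\}.$$

Bessel's inequality now gives

$$\sum_{q<j}T_{qj}(v)^2\le2\sum_q\sum_{j\ne q}\langle b_{qj}-c_q,v_q\rangle^2\le2\tau^2\sum_q\|v_q\|^2,$$

which is (9). Since $\|d_{qj}\|^2=2$, the total is $(Q-1)/(2\tau^2)$, as claimed. ∎

### A.3. Proof of Theorem 3

Put $s^2=2\lambda+\lambda^2$ and $A^2=W(Z)+s^2(p-k)r$. Let $\Xi=(\xi_1,\dots,\xi_r)$ be an independent copy of $\mathcal E$. The matrix $\Theta+(1+\lambda)\mathcal E$ has the law of $Z+s\Xi$, so (7) with $M=(1+\lambda)I$ gives

$$2\lambda\,\mathrm{df}\le s^2kr+E\{A^2-W(Z+s\Xi)\}. \tag{13}$$

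Condition on $Z$, and let $\rho_C=\{\sum_l\mathrm{dist}^2(z_l+s\xi_l,C)\}^{1/2}$. Apply Lemma 8 with $\theta$ uniform on $z_1,\dots,z_r$, with $\eta_0=0$, and with $\eta_1,\xi\sim N(0,s^2I)$. It gives $E\rho_C^2\ge A^2$ for every codebook $C$. The function $\rho_C$ is $s$-Lipschitz in $\Xi$. Hence $E\rho_C\ge A-s$ by the Gaussian Poincaré inequality, and $E\rho_C-\rho_C$ is sub-Gaussian with variance proxy $s^2$.

We claim that

$$E(A-\min_C\rho_C)_+\le s\{3+\sqrt{2\log(N+1)}\},\qquad N=r^Q(1+4Ar\sqrt p/s)^{pQ}. \tag{14}$$

This is trivial if $A\le s$. Otherwise the event $s\|\Xi\|>A\sqrt{pr}$ has probability at most $s/A$, and contributes at most $s$. Off this event, if $\min_C\rho_C<A$, each optimal center is within $2A\sqrt{pr}$ of some $z_l$. Round the centers to an $(s/\sqrt r)$-net of these $r$ balls. This changes $\rho_C$ by at most $s$ and yields one of at most $N$ fixed codebooks $C'$. Thus

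$$A-\min_C\rho_C\le2s+\max_{C'}(E\rho_{C'}-\rho_{C'}),$$

and the sub-Gaussian maximal inequality gives (14).

Finally, $A^2-W(Z+s\Xi)\le2A(A-\min_C\rho_C)_+$. We also have $EW(Z)\le\omega$, and so $EA^2\le4\omega$. Average (14) over $Z$, using the Cauchy–Schwarz inequality and then Jensen's inequality for $\log N$. The last term of (13) is at most an absolute constant times $s\{pQ\,\omega\log(\omega/\lambda)\}^{1/2}$. Divide by $2\lambda$ and use $s^2\le3\lambda$. ∎

### A.4. Proof of Theorem 4

(a) Let $e_1,\dots,e_n$ be i.i.d. from $F$. Let $\xi_1,\dots,\xi_n$ be independent of them and i.i.d. from a law that attains $\Lambda_t(e)$. Replacing one coordinate at a time shows that $(te_i)_i\le_{cx}(e_i+\xi_i)_i$. Linear maps preserve this order, so $t\epsilon\le_{cx}\epsilon+\xi$, where $\xi$ is independent of $\epsilon$ and has covariance $\Lambda_t(e)I_p$. Lemma 8 gives $\Psi_G(t)-\Psi_G(1)\le k\Lambda_t(e)/2$, and (6) gives the claim.

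(b) In both cases $2^k\le Q$. Take as centers the vertices of the unit cube in the first $k$ coordinates, with $\pi_q=2^{-k}$. Take as pairs its edges, with $b_{qj}$ the midpoint and $w_{qj}=2^{1-k}$. Then

$$T_{qj}(v)^2=\tfrac14\langle d_{qj},v_q+v_j\rangle^2\le\tfrac12\langle d_{qj},v_q\rangle^2+\tfrac12\langle d_{qj},v_j\rangle^2 .$$

The edges at each vertex are orthonormal, so (9) holds. If $Q>2^k$, add distant centers with total probability $\eta$ and no pairs, multiply the other probabilities and weights by $1-\eta$, and let $\eta\to0$.

The weights in each coordinate direction sum to one, and $\Lambda_t(-e)=\Lambda_t(e)$. Writing $\epsilon^{(i)}$ for the coordinates of $\epsilon$, Lemma 10 gives, for every design,

$$\kappa\ge\frac1{t^2-1}\sum_{i=1}^k\Lambda_t(\epsilon^{(i)}). \tag{15}$$

Now split $n=pN$ subjects into $p$ blocks of size $N$. Let column $i$ of $X$ be proportional to $(N-1,-1,\dots,-1)$ on block $i$ and zero elsewhere. As $N\to\infty$, the $L^2$ distance from $\epsilon^{(i)}$ to the first error of block $i$ tends to zero. By (8), $\Lambda_t$ is a supremum of functionals that are continuous in 1-Wasserstein distance, so $\liminf\Lambda_t(\epsilon^{(i)})\ge\Lambda_t(e)$. Taking the supremum over $t$ in (15), and using (a), proves (b).

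(c) Lemma 9 shows that $\chi(F)\ge1$, with equality exactly when $F$ is self-decomposable.

Let $e'$ be an independent copy of $e$. For $t\ge2$, the feasible choice $\xi=te'$ has $E\xi^2=t^2\le2(t^2-1)$. For $t=1+\lambda<2$, let $\xi$ equal $2e'$ with probability $\lambda$ and zero otherwise, independently of $e$ and $e'$. For convex $f$,

$$Ef(te)\le(1-\lambda)Ef(e)+\lambda Ef(2e')\le(1-\lambda)Ef(e)+\lambda Ef(e+2e')=Ef(e+\xi).$$

Here $E\xi^2=4\lambda\le2(t^2-1)$. Hence $\chi(F)\le2$.

If $e$ is uniform on $\{-1,1\}$, every feasible $\xi$ satisfies

$$t\le E|e+\xi|=E\max(1,|\xi|)\le1+E\xi^2/4 .$$

Thus $\Lambda_t(e)\ge4(t-1)$, and letting $t\downarrow1$ gives $\chi(F)=2$. ∎

### A.5. Proof of Corollary 5

Theorem 4 gives $\liminf(pr-\mathrm{df})/r\ge\Delta$, and A3 gives $\bar V<\infty$. By (3), the limit superior in (a) is at most $-2a\Delta+a^2\bar V$, which is negative for small $a$. For the remaining claims it suffices to work along subsequences on which the empirical distribution of the $\theta_l$ converges to some $G$.

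The coefficient loss corresponds to $\Omega=(X^TX)^{-1}$ in (4). For normal errors and $\lambda>0$, $(I+\lambda\Omega)\epsilon$ has the law of $\epsilon+\xi$, with $\xi\sim N(0,2\lambda\Omega+\lambda^2\Omega^2)$ independent of $\epsilon$. Apply Lemma 8 and (5) with $M=I+\lambda\Omega$, divide by $\lambda$, and let $\lambda\to0$. This shows that $\limsup r^{-1}\sum_lE\langle\Omega\epsilon_l,m_l\rangle$ is at most the sum of the $Q-1$ largest eigenvalues of $\Omega$. Since $p\ge Q$, that sum is less than $\mathrm{tr}\,\Omega=E\langle\Omega\epsilon_l,z_l\rangle$, by an amount that does not depend on $G$. The second term of (4) has expectation $O(a^2r)$, which completes (a).

For (b), Lemma 7 gives $W(Z)/r\to V_0=V(\theta+\epsilon)\le\bar V$. Hence $a\to a_0=\min(1,\Delta/V_0)$ in probability. The two sums in (4), divided by $r$, are uniformly integrable, so $a$ may be replaced by $a_0$ in the limit. The limit superior is then at most $-2a_0\Delta+a_0^2V_0\le-a_0\Delta$. ∎

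### A.6. Proof of Corollary 6

Dividing (3) by $a$ and letting $a\to0$ shows that uniform harm implies $\kappa>p$. Conversely, if $\kappa>p$, Lemma 7 provides a bounded sequence for which $\mathrm{df}/r$ has a limit greater than $p$. By (3), fusion is uniformly harmful along it.

If $F$ is self-decomposable, Theorem 4 gives $\kappa\le p$. If it is not and $Q\ge2^p$, the same theorem gives a design with $\kappa>p$.

Finally, suppose $F$ has bounded support and $Q\ge2^p$, so that $k=p$. For every design, $\epsilon^{(1)}$ is bounded and nondegenerate, and hence not self-decomposable. By Lemma 9, $\Lambda_t(\epsilon^{(1)})>t^2-1$ for some $t$, while $\Lambda_t(\epsilon^{(i)})\ge t^2-1$ for all $i$. Then (15) gives $\kappa>p$. ∎

## References

Aubin, J.-P. and Ekeland, I. (1984). *Applied Nonlinear Analysis*. Wiley.

Cauchois, M., Ali, A. and Duchi, J. (2021). A comment and erratum on "Excess optimism: how biased is the apparent error of an estimator tuned by SURE?" arXiv:2112.14353.

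Efron, B. (1986). How biased is the apparent error rate of a prediction rule? *Journal of the American Statistical Association*, 81.

George, E. I. (1986). Minimax multiple shrinkage estimation. *Annals of Statistics*, 14.

Graf, S. and Luschgy, H. (2000). *Foundations of Quantization for Probability Distributions*. Springer.

Hoerl, A. E. and Kennard, R. W. (1970). Ridge regression: biased estimation for nonorthogonal problems. *Technometrics*, 12.

Hofmeyr, D. P. (2020). Degrees of freedom and model selection for k-means clustering. *Computational Statistics & Data Analysis*, 149.

James, W. and Stein, C. (1961). Estimation with quadratic loss. *Proceedings of the Fourth Berkeley Symposium*, 1.

Janson, L., Fithian, W. and Hastie, T. (2015). Effective degrees of freedom: a flawed metaphor. *Biometrika*, 102.

Lehmann, E. L. (1988). Comparing location experiments. *Annals of Statistics*, 16.

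Levrard, C. (2018). Quantization/clustering: when and why does k-means work? arXiv:1801.03742.

Mikkelsen, F. R. and Hansen, N. R. (2018). Degrees of freedom for piecewise Lipschitz estimators. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 54.

Pollard, D. (1982a). A central limit theorem for k-means clustering. *Annals of Probability*, 10.

Pollard, D. (1982b). Quantization and the method of k-means. *IEEE Transactions on Information Theory*, 28.

Price, B. S. and Sherwood, B. (2017). A cluster elastic net for multivariate regression. arXiv:1707.03530.

Srinath, K. P. and Venkataramanan, R. (2018). Cluster-seeking James–Stein estimators. *IEEE Transactions on Information Theory*, 64.

Steutel, F. W. and van Harn, K. (2004). *Infinite Divisibility of Probability Distributions on the Real Line*. Marcel Dekker.

Stone, M. (1961). Non-equivalent comparisons of experiments and their use for experiments involving location parameters. *Annals of Mathematical Statistics*, 32.

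Tibshirani, R. J. (2015). Degrees of freedom and model search. *Statistica Sinica*, 25.

Tibshirani, R. J. and Rosset, S. (2019). Excess optimism: how biased is the apparent error of an estimator tuned by SURE? *Journal of the American Statistical Association*, 114.
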